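# Capacity Limits for Controlled Synchronization of Smooth Chaotic Lurie Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two identical noise-free Lurie systems are synchronized by a controller that is connected by three digital channels to the master, to the sensor of the slave and to its actuator. The linear part is controllable and observable, the nonlinearity is smooth, and the master trajectory is typical for an ergodic measure with Kolmogorov–Sinai entropy $h$. Under a nondegeneracy condition, the region of rates that allow zero limit error is found for all such systems of order at most three, and for three classes of arbitrary order. In every dimension the critical rate of the master channel is $h$. For a Sinai–Ruelle–Bowen measure the critical rate of the control channel is also $h$. The critical rate of the sensor channel is determined by dominated splittings and may vanish in the presence of chaos. Exponential convergence, in contrast, requires a sensor rate of at least the sum of the positive Lyapunov exponents, and its best exponent is found for equal rates. For Hénon maps with Benedicks–Carleson parameters, one vanishing signal of any rate above $h$ synchronizes all slaves starting in an explicit square, none of which is ever measured.

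## I. Introduction

Coupled chaotic systems can move in unison [1], and when the coupling is digital one wants to know how much information it must carry. For stabilization of an equilibrium this is settled by the data-rate theorem: the critical rate is the sum of the unstable exponents [2,3].

Fradkov, Andrievsky and Evans [4] observed that this theorem does not cover controlled synchronization, where the goal is a manifold. For passifiable Lurie systems, with a channel of rate $R$ at the master output, they bounded the limit error by a multiple of $1/R$. They left open the case in which the control signal is constrained too. In [5] they obtained exponential convergence at sufficiently high rates.

Sharp results are now known for remote *observation*. The critical rate is the metric, topological, restoration or estimation entropy, according to the criterion [6–10]. For *control*, entropy formulas and bounds are known for invariance of uniformly hyperbolic sets [11], and a two-channel rate region is known for practical synchronization of linear expanding circle maps [12]. To our knowledge, critical rates for the feedback loop that synchronizes a general chaotic system have not been found.

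In this paper all three links of the scheme of [4] are constrained, and no hyperbolicity is assumed. Two effects determine the answer.

First, the actuator seems to need both the chaotic trajectory and the corrections that hold the slave on it, which on a hyperbolic attractor would cost $2h$. A random codebook shows that $h$ is enough.

Second, the instability of the slave is not fixed by that of the master. Arbitrarily small deviations from the master trajectory remove all instability that is not protected by a dominated splitting. The feedback channel can then be slower than linearization predicts, and sometimes it can be removed.

The main tools are random coding with side information at the coder only, in the spirit of [13], and the rotation method of Millionshchikov [14] as developed by Mañé, Bochi and Viana [15].

## II. Description of the synchronization scheme and main results

### A. Systems and channels

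The master and the slave are

$$\dot x=Ax+B\varphi(y_1),\qquad y_1=Cx, \tag{1}$$
$$\dot z=Az+B\varphi(y_2)+Bu,\qquad y_2=Cz, \tag{2}$$

where $x,z\in\mathbb R^n$ and $u,y_1,y_2$ are scalars. Solutions of (1) are called *free*, $f^t$ is their flow, and $e=z-x$.

Both initial states lie in a compact forward-invariant set $\Omega$ of positive volume. Let $\mu$ be an ergodic invariant probability measure on $\Omega$, with support $K$. Its *basin* $\mathcal B$ is the set of points of $\Omega$ along whose trajectories the time average of every continuous function tends to its $\mu$-integral.

**(H1)** $(A,B)$ is controllable, $(A,C)$ is observable, $\varphi\in C^2$, and $\varphi',\varphi''$ are bounded.

**(H2)** $W(s)=C(sI-A)^{-1}B$ has no zeros on the imaginary axis, and $\varphi''(y_1(t))$ does not vanish identically on any forward trajectory in $K$.

Condition (H1) is assumed throughout. The boundedness in it is only a convenience. One may alter $\varphi$ far from $\Omega$, since our schemes stay in a bounded set independent of the alteration and our lower bounds are local.

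The hyper-minimum-phase systems of [4] satisfy the first part of (H2). If the zeros of $\varphi''$ are isolated, the second part only excludes from $K$ the equilibria at which $\varphi''=0$. Indeed, a constant output implies $\dot x=0$ by observability.

There are three noiseless channels. Rates are measured in nats, so a channel of rate $R$ delivers one binary symbol every $(\ln2)/R$ time units.

- The *master coder* sees the past of $y_1$ and transmits to the controller at rate $R_m$.
- The *slave coder* sees the past of $y_2$ and of the control symbols. It transmits to the controller at rate $R_s$.
- The *controller* sees only the symbols it has received. It transmits at rate $R_c$ to the *actuator*, which forms a locally bounded input $u$ from the control symbols alone.

A *scheme* is any choice of these causal measurable maps. They may depend on the model, on $\Omega$ and on $\mu$. The limit error is $Q=\limsup_{t\to\infty}|e(t)|$.

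A triple $(R_m,R_s,R_c)$ is *achievable* if some scheme gives $Q=0$ for all $x(0)\in\mathcal B$ and $z(0)\in\Omega$. The *capacity region* $\mathcal C$ is the closure of the set of achievable triples. "Almost every pair" of initial states refers to the product of $\mu$ and Lebesgue measure.

### B. Dynamical characteristics

For a matrix with singular values $s_1\ge s_2\ge\cdots$ put $\omega_p=s_1\cdots s_p$ and $\omega_0=1$. Let $h$ be the entropy of $\mu$ and $\lambda_1\ge\dots\ge\lambda_n$ its Lyapunov exponents. Put $\sigma_p=\lambda_1+\dots+\lambda_p$ and $\sigma_0=0$.

An index $0<p<n$ is *dominated* if there are $c,\theta>0$ such that

$$s_p(Df^t(x))\ge ce^{\theta t}s_{p+1}(Df^t(x))\qquad(x\in K,\ t\ge0).$$

By [16] this is equivalent to a dominated splitting over $K$. That is, there is a continuous invariant splitting $E\oplus F$ with $\dim E=p$ such that, for some $N$, the map $Df^N$ stretches every unit vector of $E$ at least twice as much as any unit vector of $F$. The indices $0$ and $n$ count as dominated. Define

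$$\Lambda=\max_p\sigma_p,\qquad D=\max_{p\ \text{dominated}}\sigma_p,\qquad V=\max(\sigma_n,0),$$
$$H(\alpha)=\max_p(\sigma_p+p\alpha)=\sum_i\max(\lambda_i+\alpha,0).$$

Then $V\le D\le\Lambda$. Ruelle's inequality gives $h\le\Lambda$, with equality for Sinai–Ruelle–Bowen (SRB) measures [17].

### C. Results

**Theorem 1.** *(a) Suppose that $R_m<h$, or $R_s<D$, or $R_c<\max(D,h+V)$. Then there is $\delta>0$ such that every scheme has $Q\ge\delta$ for almost every pair.*

*(b) All triples with $R_m>h$, $R_s>\Lambda$, $R_c>\Lambda$ are achievable.*

*(c) Under (H2), all triples with $R_m>h$, $R_s>D$, $R_c>h+D$ are achievable.*

*In (b) and (c) the control tends to zero.*

Thus, under (H2), the critical rates of the first two channels are $h$ and $D$ in every dimension, and they can be approached simultaneously. If $h=\Lambda$, the critical rate of the third channel is $h$.

**Corollary 1.** *Assume (H2). If $n\le3$, then*

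$$\mathcal C=\{R_m\ge h,\quad R_s\ge D,\quad R_c\ge\max(D,\,h+V)\}. \tag{3}$$

*For arbitrary $n$, formula (3) holds if $D=\Lambda$, if $D=V$, or if $h=0$.*

For a chaotic third-order system with an SRB measure, the vertex of this region is $(h,h,h)$ if $K$ has a nontrivial dominated splitting. Otherwise it is $(h,0,h)$.

**Corollary 2.** *Assume (H2), and let $\sigma_p<0$ for every dominated $p\ge1$. Suppose that some fixed input drives all solutions of (2) starting in $\Omega$ to one bounded solution at a uniform exponential rate. Then every triple with $R_s=0$ and $R_m,R_c>h$ is achievable, with $u\to0$.*

By Theorem 1(a), synchronization without feedback is impossible when $D>0$, however large the control and the other two rates may be.

**Theorem 2.** *Let $\alpha>0$. If all three rates exceed $H(\alpha)$, some scheme gives $|e(t)|=O(e^{-\alpha t})$ for all $x(0)\in\mathcal B$ and $z(0)\in\Omega$, with a constant depending on $x(0)$. If $\min(R_s,R_c)<H(\alpha)$, every scheme has $\limsup t^{-1}\ln|e(t)|>-\alpha$ for almost every pair.*

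For three channels of equal rate $R>\Lambda$, the supremum of the attainable exponents therefore solves $H(\alpha)=R$. For $D<R_s<\Lambda$ the convergence in Theorem 1(c) is necessarily slower than exponential for almost every pair.

## III. Coding procedures

### A. Preliminaries

For a bounded measurable function $y$, let $\Phi_y(t,s)$ be the transition matrix of $\dot v=(A+B\varphi'(y(t))C)v$. The letter $c$ denotes positive constants. Three elementary properties will be used.

**(G)** On an interval of length $T\ge1$, solutions and their transition matrices are Lipschitz in the initial state and the input, with constant $e^{O(T)}$. The remainder of the linearization is at most $e^{O(T)}$ times the square of the perturbation. Also $\omega_p(\Phi_y)\ge e^{-O(T)}$. All this follows from Gronwall's inequality.

**(O)** The input and output on a unit interval determine the state, because $\varphi(y)$ is then a known input of an observable linear system. So each coder can predict its own system for as long as the input is known.

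**(S)** Any state can be steered onto any solution $w$ of (2) in unit time. Add to the input of $w$ the function $\varphi(Cw)-\varphi(Cw+Cd)+v$, where $v$ is the minimum-energy input bringing the difference $d$ to zero in $\dot d=Ad+Bv$. The deviations of the state and of the input are at most $c|d(0)|$.

Call $y$ *typical* if $y(t)-Cx(t)\to0$ for some free trajectory starting in $\mathcal B$.

**Lemma 1.** *For typical $y$, uniformly in $0\le s\le s'\le t$,*

$$\ln\omega_p(\Phi_y(s',s))\le\sigma_p(s'-s)+o(t).$$

*Proof.* Choose $N$ with $\bar g:=N^{-1}\int\ln\omega_p(Df^N)\,d\mu\le\sigma_p+\varepsilon$. The function $g(r)=N^{-1}\ln\omega_p(\Phi_y(r+N,r))$ differs by $o(1)$ from a continuous function of $x(r)$ with mean $\bar g$. Hence $\int_0^s g=\bar gs+o(t)$ uniformly in $s\le t$.

Apply submultiplicativity of $\omega_p$ on a grid of step $N$ and average over the shift of the grid. This gives $\ln\omega_p(\Phi_y(s',s))\le\int_s^{s'}g+O(N)$. Finally, $\varepsilon$ is arbitrary. ∎

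Fix a small $\varepsilon>0$, put $\gamma=\varepsilon^2$, and choose $\kappa>0$ much smaller still. Divide time into *blocks* $[t_j,t_{j+1}]$ of lengths $T_j=\lceil\kappa t_j\rceil$, with $t_0=1$. Group the blocks into *epochs* of $\lceil\varepsilon/\kappa\rceil$ blocks each. A late epoch starting at time $t$ has length between $\varepsilon t$ and $O(\varepsilon)t$, and successive epochs have length ratio $1+O(\varepsilon)$.

In Theorem 1 put $\alpha=\gamma$. In Theorem 2 the number $\alpha$ is prescribed and $\gamma\le\alpha$. Regular operation begins with a block $J$ that starts an epoch. For $j\ge J$ put

$$r_j=e^{-\gamma t_J-\alpha(t_j-t_J)}\le e^{-\gamma t_j},\qquad \rho_j=r_je^{-\gamma t_j}.$$

The constants in the factors $e^{O(T_j)}$ below do not depend on $\kappa$. We take $\kappa$ so small that, for each of these factors,

$$e^{O(T_j)}e^{-\gamma t_j}\to0. \tag{4}$$

### B. Slave coder

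At time $t_j$ the slave coder and the controller know the input for block $j$ and a point $\hat z_j$ with $|\hat z_j-z(t_j)|\le\rho_j$. Both compute the image of this ball at time $t_{j+1}$ and a minimal cover of the image by balls of radius $\rho_{j+1}$. During block $j$ the coder sends the number of a ball containing $z(t_{j+1})$. Its center is $\hat z_{j+1}$.

Let $\Psi_j$ be the transition matrix over the block along the solution from $\hat z_j$. By (G) and (4), the image lies within $o(\rho_{j+1})$ of an ellipsoid with semiaxes $\rho_js_i(\Psi_j)$. The number of balls is therefore at most

$$c\max_p e^{p(\alpha+\gamma)T_j}\omega_p(\Psi_j). \tag{5}$$

One ball is enough if $e^{(\alpha+\gamma)T_j}\|\Psi_j\|\le1/2$.

Already at time $t_j$ the controller can propagate $\hat z_j$ to a forecast $\tilde z_{j+1}$ of $z(t_{j+1})$, with error at most $e^{O(T_j)}\rho_j$. The input for block $j+1$ is chosen from this forecast and is communicated during block $j$.

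### C. Master coder

The master channel supplies a *target* $\tilde x(t)\in\Omega$. The target is a free trajectory on each block and is known to the controller at least one block in advance.

For Theorem 2 the master coder uses the procedure of Sec. III B with zero input and with centers $\hat x_j\in\Omega$. The target on block $j+1$ is the free trajectory through $\hat x_j$, and on block $J$ it is the one through $\hat x_J$. On block $j$ it is within $e^{O(T_j)}\rho_j$ of $x$. By (5) and Lemma 1, the rate $H(\alpha)+O(\varepsilon)$ suffices.

For Theorem 1 we use the following form of entropy coding.

**Lemma 2.** *For large $N$ there are sets $\mathcal X_N\subset\Omega$ of at most $e^{(h+\varepsilon)N}$ points with the following property. Let $x(0)\in\mathcal B$, $N\to\infty$ and $t=O(N)$. Then*

$$\min_{\xi\in\mathcal X_N}\ \max_{0\le s\le N}|x(t+s)-f^s(\xi)|\to0.$$

*Proof.* A Bowen ball $B_M(\xi,\delta)$ consists of the points whose trajectories stay at distance less than $\delta$ from that of $\xi$ on $[0,M]$. Fix $\delta,\beta>0$. By Katok's entropy formula [18], for large $M$ there is a union $U$ of at most $e^{(h+\beta)M}$ such balls with $\mu(U)>1-\beta$. By (G), all of $\Omega$ is covered by $e^{O(M)}$ such balls.

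Consider the trajectory segments of length $N$ that spend less than $\beta N$ time outside $U$. By averaging, each of them admits a grid $s+iM$, $0\le s<M$, with at most $\beta N/M$ nodes outside $U$. Record $s$ to accuracy $\delta$, the set of exceptional nodes, and a Bowen ball for every node and for the initial point. Segments with the same record are $O(\delta)$-close.

The number of records is at most $c\,2^{N/M}e^{(h+O(\beta))N}$. This is at most $e^{(h+\varepsilon/2)N}$ if $\beta$ is small and first $M$, then $N$, is large. Select one segment for each record.

Let $\mathcal X_N$ consist of the initial points of the selected segments, for those $\delta\in\{1,1/2,\dots,1/N\}$ for which the last bound holds. Since $U$ is open, the segments in the statement eventually spend less than $\beta N$ time outside it. ∎

For each epoch the coder sends the best codeword, and does so two epochs earlier. Its trajectory is the target for that epoch. The rate $h+O(\varepsilon)$ suffices, and $\tilde x-x\to0$. The target jumps only between epochs, and its output is typical.

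### D. Control codebook

The next lemma allows the actuator to work without knowing the trajectory.

**Lemma 3.** *Let $\alpha,\varepsilon>0$. For every large integer $T$ there is a set $\mathcal V_T$ of at most $e^{(H(\alpha)+(n+1)\varepsilon)T}$ inputs on $[0,T]$, each bounded by $cT$, with the following property. Let $y$ be the output of a free trajectory in $\Omega$ such that*

$$\ln\omega_p(\Phi_y(s',s))\le\sigma_p(s'-s)+\varepsilon T\qquad(0\le s\le s'\le T,\ \text{all }p), \tag{6}$$

*and let $|d(0)|\le1$. Then for some $v\in\mathcal V_T$ the solution of $\dot d=(A+B\varphi'(y)C)d+Bv$ satisfies $|d(T)|\le e^{-\alpha T}$.*

*Proof.* This linear system is feedback equivalent to $(A,B)$, so it is controllable on every interval. By compactness of $\Omega$, there is a space of bounded inputs on $[0,1]$, of finite dimension $l$, on which the input-to-state map is onto for every trajectory, with a uniformly bounded right inverse. Let $G_k:\mathbb R^l\to\mathbb R^n$ be this map for $[k,k+1]$.

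Use the input with coordinates $e^{-\alpha(k+1)}\xi_k$ on $[k,k+1]$, and put $M_k=e^{\alpha(T-k)}\Phi_y(T,k)$. Then

$$e^{\alpha T}d(T)=\Gamma(\xi-\xi^*),\qquad \Gamma=[M_1G_0,\dots,M_TG_{T-1}].$$

Here $\xi^*=(\xi_0^*,0,\dots,0)$, where $G_0\xi_0^*=-e^{\alpha}\Phi_y(1,0)d(0)$ and $|\xi^*|\le c$.

Take $p\le n$ columns $M_{k_i}g_i$ of $\Gamma$, with $k_1\le\dots\le k_p$, and put $k_{p+1}=T$. Their exterior product is obtained by transporting $g_1$ to time $k_2$, multiplying by $g_2$, transporting the product to time $k_3$, and so on. By (6) its norm is at most

$$c\prod_{i=1}^p e^{i\alpha(k_{i+1}-k_i)}\omega_i(\Phi_y(k_{i+1},k_i))\le ce^{(H(\alpha)+n\varepsilon)T}.$$

Summing the squares over all choices of columns gives $\omega_p(\Gamma)\le cT^{n/2}e^{(H(\alpha)+n\varepsilon)T}$.

Let $\xi$ be a standard Gaussian vector. We have $|\Gamma(\xi-\xi^*)|\le1/2$ if, for each $i\le n$, the coordinate of $\xi-\xi^*$ along the $i$th right singular vector has modulus at most $\min(1,1/(2ns_i(\Gamma)))$. These coordinates are independent and have bounded means. The probability of the event is therefore at least

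$$\frac{c}{\max_p\omega_p(\Gamma)}\ge cT^{-n/2}e^{-(H(\alpha)+n\varepsilon)T}.$$

The probability that $|\xi|>T$ is at most $2^{lT/2}e^{-T^2/4}$, which is negligible in comparison.

Draw the permitted number of independent samples and discard those with $|\xi|>T$. For a given admissible pair of initial data $(x(0),d(0))$, all samples fail with probability at most $\exp(-cT^{-n/2}e^{\varepsilon T})$. By (G) the admissible pairs contain a net of $e^{O(T)}$ points so fine that the bound $1/2$ on the net implies the bound $1$ on all of them. A union bound completes the proof. ∎

### E. Start-up

The estimates for the individual blocks hold from an index that depends on $x(0)$ but not on $z(0)$. The master coder knows $x(0)$ by (O), and it chooses $J$ beyond that index. It announces $J$ in unary, using $O(\ln t_J)$ symbols, and the controller passes the announcement on.

The input is zero until time $t_J-1$. The coders send $z(t_J-1)$ and $x(t_J)$ to accuracy $e^{-3\gamma t_J}$. Call the latter estimate $\hat x_J\in\Omega$. These messages have length $O(\gamma t_J)$, so for small $\gamma$ they reach the actuator before time $t_J/2$.

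On $[t_J-1,t_J]$ the actuator applies an input that steers the first estimate to $\hat x_J$. Then $|z(t_J)-\hat x_J|\le\rho_J$. We put $\hat z_J=\tilde z_J=\tilde x(t_J-)=\hat x_J$.

## IV. Evaluation of the synchronization error

### A. Proof of Theorem 1(b) and of sufficiency in Theorem 2

We maintain the inequality

$$|z(t_j)-\tilde x(t_j-)|\le r_j. \tag{7}$$

The first time unit of a block is reserved for the jump of the target.

In Theorem 1(b) jumps occur only between epochs. Both ends of a jump, rounded to accuracy $r_j$, are sent to the actuator during the preceding epoch. This takes $O(\gamma t_j)$ nats, that is, a rate $O(\gamma/\varepsilon)=O(\varepsilon)$. The actuator applies the input (S) computed from the rounded points. In all other blocks the input on this unit interval is zero. It is also zero throughout Theorem 2, where the jumps are $o(r_j)$.

In every case the forecast error at time $t_j+1$ is at most $c_1r_j$, for a constant $c_1$. By Lemma 1 the target satisfies (6) on the rest of the block. The controller selects a codeword from Lemma 3, with exponent $\alpha+\gamma$ and $T=T_j-1$. The actuator applies it multiplied by $c_1r_j$. By (G) and (4),

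$$|z(t_{j+1})-\tilde x(t_{j+1}-)|\le c_1r_je^{-(\alpha+\gamma)(T_j-1)}+e^{O(T_j)}(r_j^2+\rho_j)\le r_{j+1}.$$

So (7) persists.

On $[t_j+1,t_{j+1}]$ the slave stays within $e^{O(T_j)}r_j$ of the target. Hence $\ln\omega_p(\Psi_j)\le(\sigma_p+O(\varepsilon))T_j$. By (5) and Lemma 3, the rate $H(\alpha)+O(\varepsilon)$ suffices for both the sensor and the control channel.

For $\alpha=\gamma$ this rate is $\Lambda+O(\varepsilon)$. The jumps tend to zero and $\tilde x-x\to0$, so $e\to0$ and $u\to0$. This proves Theorem 1(b).

In Theorem 2 we obtain $|e(t)|=O(e^{-(\alpha-O(\kappa))t})$. Since $H$ is continuous, we may start from a slightly larger exponent, and sufficiency follows. ∎

### B. Proof of Theorem 1(c)

Call a smooth function $\eta$ *$\delta$-admissible* if it and its first $n$ derivatives are bounded by $\delta$. Condition (H2) gives a fourth property.

**(I)** If $\tilde x$ is free and $\eta$ is $\delta$-admissible, then (2) has a solution $w$ with output $C\tilde x+\eta$ and with $|w-\tilde x|+|u|\le c\delta$.

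To see this, write $W=b/a$. In controller form the system $\dot d=Ad+Bv$ reads $a(\partial_t)\xi=v$, $Cd=b(\partial_t)\xi$. Since $b$ has no imaginary roots, the equation $b(\partial_t)\xi=\eta$ is solved by convolving $\eta$ with a finite measure. Thus $\xi,\dots,\xi^{(n)}$ are $O(\delta)$. Put $w=\tilde x+d$ and $u=v+\varphi(C\tilde x)-\varphi(Cw)$.

Let $\bar\sigma_p$ be the linear interpolation of $\sigma_p$ between consecutive dominated indices. Then $\max_p\bar\sigma_p=D$. The following lemma is proved in the Appendix.

**Lemma 4.** *Assume (H2). Let $y$ be typical and $\delta,\varepsilon>0$. Consider a sequence of intervals $[s,t]$ with $t\to\infty$ and $t=O(t-s)$. For all but finitely many of them there is a $\delta$-admissible $\eta$, supported in $(s,t)$, such that*

$$\ln\omega_p(\Phi_{y+\eta}(t,s))\le(\bar\sigma_p+\varepsilon)(t-s)\qquad\text{for all }p. \tag{8}$$

Apply it to $y=C\tilde x$ on $[t_j+1,t_{j+1}]$. Let $\delta_j$ be the least of the numbers $1,1/2,\dots,1/j$ for which (8) can be met. It exists for large $j$, and $\delta_j\to0$. Fix a corresponding $\eta$ by a rule that depends only on the target in this block, and let $w_j$ be the solution given by (I).

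The input on block $j$ steers the forecast $\tilde z_j$ onto $w_j$ in the first time unit and then equals the input of $w_j$. The actuator can compute it if the controller forwards its two incoming streams, with delays of one epoch and one block respectively.

The slave stays within $e^{O(T_j)}\rho_j$ of the planned solution. Since $\delta_j\to0$ and the jumps of the target tend to zero, $\tilde z_j-w_j(t_j)\to0$. Properties (S) and (I) now give $e\to0$ and $u\to0$.

By (G), (4) and (8), $\ln\omega_p(\Psi_j)\le(\bar\sigma_p+O(\varepsilon))T_j$. By (5), the sensor rate $D+O(\varepsilon)$ suffices. The control channel carries both streams and needs $h+D+O(\varepsilon)$. ∎

*Proof of Corollary 2.* Here $D=0$ and $\bar\sigma_1<0$. For small $\varepsilon$ one ball is enough in every block, so the slave coder sends nothing after start-up. Before time $t_J-1$ apply the given fixed input instead of zero. If $3\gamma$ is less than its convergence rate, then $z(t_J-1)$ is known to the required accuracy without any message. ∎

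### C. Proof of the lower bounds

We use a volume estimate of the kind common in the theory of invariance entropy [11]. It does not require the dominating subspaces to be expanded.

**Lemma 5.** *Let $E_k\oplus F_k$ be orthogonal splittings of $n$-dimensional Euclidean spaces, with $\dim E_k=p$. Let the linear maps $A_k$ carry the $k$th splitting to the next one. Suppose that $\|A_k^{\pm1}\|\le L$ and $\|A_k|_{F_k}\|\,\|(A_k|_{E_k})^{-1}\|\le\theta<1$.*

*For each $\varepsilon>0$ there is $\beta=\beta(\varepsilon,L,\theta,n)>0$ with the following property. Let $g_k$ be $C^1$ maps with $\|Dg_k-A_k\|\le\beta$ on convex sets $U_k$ of diameters $d_k$. Then the points of $U_0$ whose successive images lie in $U_1,\dots,U_N$ have volume at most*

$$c\,d_0^{\,n-p}d_N^{\,p}\,e^{\varepsilon N}\prod_{k<N}|\det A_k|_{E_k}|^{-1}.$$

*Proof.* For small $\beta$, every matrix within $\beta$ of $A_k$ is invertible and preserves the cones $|v_F|\le|v_E|$. On any $p$-plane in the cone, it induces a map of $E$-components equal to $A_k|_{E_k}+O(\beta)$.

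Fix an affine plane parallel to $E_0$, and consider the points in it that have the stated property. By convexity, the difference of two of their orbits is propagated by matrices within $\beta$ of $A_k$, so it stays in the cones. Hence the $N$th image followed by projection onto $E_N$ is injective on these points. Its Jacobian there is at least $e^{-\varepsilon N}\prod|\det A_k|_{E_k}|$, and its range has $p$-volume at most $cd_N^p$. Change variables and integrate over the parallel planes. ∎

If $Q<\delta$, then $|e|\le\delta$ on $[\tau,\infty)$ for some integer $\tau$. The state $z(\tau)$ is the image of $z(0)$ under one of finitely many diffeomorphisms, and $\mu$ is invariant. It is therefore enough to show that the corresponding states at time $\tau$ form a null set.

*The case $R:=\min(R_s,R_c)<D$.* Choose a dominated $p$ with $\sigma_p=D$, and an integer $N$ as in the definition of the splitting $E\oplus F$. Use an equivalent metric that makes the splitting orthogonal. For $\mu$-almost every $x(0)$, the determinant of $Df^t$ on $E$ grows with exponent $D$.

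Fix such an $x(0)$. The master symbols are then fixed, so at most $2e^{R(\tau+T)}$ inputs can occur up to time $\tau+T$.

Consider an input under which some solution stays $\delta$-close to $x$ on $[\tau,\tau+T]$. Let $U_k$ be the $\delta$-ball about $x(\tau+kN)$, and let $g_k$ be the solution map over the next $N$ time units. All solutions from $U_k$ stay $O(\delta)$-close to $x$ during this step. So Lemma 5 applies with $A_k=Df^N(x(\tau+kN))$, for a $\delta$ that does not depend on the scheme or on $x(0)$. Summing over the inputs gives a volume of at most $ce^{(R-D+O(\varepsilon))T}$, which tends to zero.

*The cases $R_m<h$ and $R_c<h+V$.* By the Brin–Katok theorem [18], for all small $\delta$ and $\mu$-almost every $x$,

$$\mu(B_T(x,3\delta))\le e^{-(h-\varepsilon)T}\qquad\text{for all large }T.$$

One $\delta$ serves almost all $x$, because the lower decay rate of the left side is monotone along trajectories and hence constant almost everywhere.

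Let $X$ be the set of $x\in K$ for which this inequality and $\det Df^T(x)\ge e^{(\sigma_n-\varepsilon)T}$ hold for all $T\ge T_0$. These sets increase to full measure as $T_0\to\infty$, so we may assume $x(\tau)\in X$. One slave trajectory can stay $\delta$-close on $[\tau,\tau+T]$ only to a part of $X$ of measure at most $e^{-(h-\varepsilon)T}$.

If $R_m<h$, fix $z(0)$. The slave trajectory is then determined by the master symbols. The measure of the masters that it follows is at most $2e^{R_m(\tau+T)}e^{-(h-\varepsilon)T}\to0$.

If $R_c<h+V$, first fix the input. The relevant states $z(\tau)$ lie in a bounded set. They are mapped injectively into a bounded set, with Jacobian at least $e^{(\sigma_n-2\varepsilon)T}$ when $\delta$ is small. Their volume is thus at most $ce^{-(V-2\varepsilon)T}$. By Fubini's theorem the relevant pairs have measure at most $ce^{-(h+V-3\varepsilon)T}$. There are at most $2e^{R_c(\tau+T)}$ inputs, so the total tends to zero. This proves Theorem 1(a).

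*Necessity in Theorem 2.* Let $R=\min(R_s,R_c)<H(\alpha)$, and let $p$ be the number of exponents greater than $-\alpha$. Choose $0<\alpha'<\alpha$ with $R<\sigma_p+p\alpha'$.

By the Oseledets–Pesin reduction [17], along $\mu$-almost every trajectory there are inner products at the points $x(k)$ with the following properties:

- they differ from the Euclidean one by factors $e^{o(k)}$;
- the Oseledets spaces are orthogonal;
- $Df^1$ stretches the space of exponent $\lambda_i$ by factors between $e^{\lambda_i-\varepsilon}$ and $e^{\lambda_i+\varepsilon}$.

Let $E_k$ be the sum of the spaces with exponents greater than $-\alpha$, and let $F_k$ be the sum of the others.

If $\limsup t^{-1}\ln|e(t)|\le-\alpha$, then $|e(t)|\le e^{-\alpha't}$ from some large time $\tau$ on. Repeat the first case with Euclidean balls $U_k$ of radii $e^{-\alpha'k}$. Now $\|Dg_k-A_k\|\le e^{-\alpha'k+o(k)}$, so Lemma 5 applies. The total volume is at most $ce^{(R-\sigma_p-p\alpha'+O(\varepsilon))T}\to0$. ∎

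### D. Proof of Corollary 1

If $D=\Lambda$, parts (a) and (b) of Theorem 1 match. If $D=V$ or $h=0$, parts (a) and (c) match.

Let $n\le3$ and $h>0$. Ruelle's inequality in both directions of time gives $\lambda_1>0>\lambda_n$, and the direction of the flow has exponent zero. So $n=3$ and $\sigma_1=\sigma_2=\Lambda$. If index 1 or 2 is dominated, then $D=\Lambda$. Otherwise $D=V$. ∎

*Remark 1.* The configuration of [4] corresponds to unlimited $R_s$ and $R_c$. Its threshold $h$ is the counterpart of the observation results [6–9], and the sums $H(\alpha)$ occur in [2,10]. The new content lies in the sensor and control channels and in their joint region.

*Remark 2.* Suppose that the actuator may also read the symbols of the slave coder. Then the scheme of Sec. IV B needs only $R_c>h$. The proofs of $R_m\ge h$ and $R_s\ge D$ are unchanged, and the former also gives $R_c\ge h$. Under (H2) the region of this configuration is therefore $\{R_m\ge h,\ R_s\ge D,\ R_c\ge h\}$ in every dimension.

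*Remark 3.* Open-loop entrainment of chaotic systems has been studied for goals in convergent regions and near unstable periodic orbits [19]. In Corollary 2 the goal is a free chaotic trajectory, and both the error and the forcing vanish in the limit.

## V. Examples. Chua systems and Hénon maps

*Chua systems.* Consider

$$\dot x_1=p(-x_1+\varphi(x_1)+x_2),\qquad \dot x_2=x_1-x_2+x_3,\qquad \dot x_3=-qx_2,$$

with $p,q>0$ and smooth $\varphi$. The piecewise-linear characteristic used in [4] is not covered by (H1). The realization is minimal, and the numerator $p(s^2+s+q)$ is Hurwitz. So (3) holds whenever the condition on $\varphi''$ does.

If $K$ contains a homoclinic tangency of a saddle cycle, then neither index 1 nor index 2 is dominated. Indeed, along a homoclinic orbit $E$ must be tangent to the unstable manifold and $F$ to the stable one, and at a tangency these do not span $\mathbb R^3$. With negative mean divergence, the critical sensor rate is then zero.

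Take $p=10$, $q=15.6$ and $\varphi'\le2.22$, as in [4]. In the coordinates $(x_1/\sqrt p,\,x_2,\,x_3/\sqrt q)$, the eigenvalues of the symmetric part of the Jacobian are at most $12.92$, $0$ and $-1.71$. Hence, for every $\mu$,

$$H(\alpha)\le12.92+2\alpha+\max(\alpha-1.71,0).$$

Three channels of 19 bit/s allow exponential synchronization. At the 75 bit/s used in the simulation of [4], the error can be made $O(e^{-13.5t})$.

*Hénon maps.* The equation

$$y_{k+1}=1-ay_k^2+by_{k-1}+u_k$$

is a Lurie system in discrete time. Apart from the case $n\le3$ of Corollary 1, our proofs use the equations only through (G), (O), (S), (I) and Lemma A1 of the Appendix, with sums in place of time integrals.

Take two iterations as the time unit. The first four properties are immediate, because every output sequence is produced by a suitable input.

For Lemma A1, let $(v^1,v^2)$ be a variation of $(y_k,y_{k-1})$. Along the output $y+\eta$, the ratio of the components of its image is $-2a(y_k+\eta_k)+bv^2/v^1$. If $v^1\ne0$, this has nonzero derivative in $\eta_k$. If $v^1=0$, the first component is nonzero at the next step. The direction can thus be steered in two steps, uniformly by compactness.

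For a set of parameters $(a,b)$ of positive measure, with $a$ near 2 and small $b>0$, the closure of the unstable manifold of a saddle is an attractor [20]. It is the support of an ergodic SRB measure with $h=\Lambda>0$ [21].

The construction in [20] gives critical points on this manifold, at which its tangent vector is exponentially contracted in forward time while another vector is expanded. A dominating line field would have to be tangent to the unstable manifold, so index 1 is not dominated. Moreover $\sigma_2=\ln b<0$. Therefore

$$\mathcal C=\{R_m\ge h,\ R_s\ge0,\ R_c\ge h\},$$

whereas exponential synchronization requires $R_s\ge h$.

The fixed input of Corollary 2 is explicit. Let $|y_0|,|y_{-1}|\le r<2(1-b)/a$. The input $u=-1+ar^2/2$, applied twice, gives $|y_1|,|y_2|\le(ar/2+b)r$. The factor $ar/2+b$ is less than one, and the step can be repeated with the smaller bound.

The initial set of the slave matters only at start-up. So for every master in the basin, one signal $u_k\to0$, of any rate above $h$, synchronizes with it all slaves that start in this square. No slave is measured.

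## VI. Conclusions

Critical rates have been obtained for controlled synchronization of smooth Lurie systems when the master signal, the slave signal and the control are all transmitted digitally. Under (H1) and (H2) the capacity region is known completely up to order three. The master channel is governed by entropy and the sensor channel by domination. The full sum of the positive Lyapunov exponents is required of the sensor channel once convergence has to be exponential.

For $n\ge4$, $h>0$ and $V<D<\Lambda$, Theorem 1 leaves the joint region of $R_s$ and $R_c$ undetermined. The schemes also rely on exact models and measurements and on growing memory, and their transient depends on the master trajectory. How much of the saving in the sensor channel survives small noise remains open.

## Appendix

We prove Lemma 4. For arbitrary perturbations of a linear cocycle, results of this type are due to Bochi and Viana, and for periodic orbits to Bochi and Bonatti [15]. Here the perturbation must be produced by one scalar output.

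By (H2) and compactness, there is a time within which $\varphi''(y_1)$ takes a nonzero value on every trajectory in $K$. We take it as the time unit.

**Lemma A1.** *For each $\delta>0$ there is $\vartheta\in(0,1)$ with the following property. Let $y$ be within $\vartheta$ of the output of a trajectory in $K$ on $[0,1]$. Let $v\ne0$ and $|v'-v|\le\vartheta|v|$. Then $\Phi_{y+\eta}(1,0)v$ is parallel to $\Phi_y(1,0)v'$ for some $\delta$-admissible $\eta$ supported in $(0,1)$.*

*Proof.* First let $y$ be the output of a trajectory in $K$, and let $|v|=1$. The derivative of $\eta\mapsto\Phi_{y+\eta}(1,0)v$ at zero is

$$\eta\mapsto\int_0^1\Phi_y(1,t)B\,\varphi''(y(t))\,C\Phi_y(t,0)v\,\eta(t)\,dt.$$

Suppose that a row vector $q$ annihilates its range. On an interval where $\varphi''(y)\neq0$, the product of $q\Phi_y(1,t)B$ and $C\Phi_y(t,0)v$ then vanishes.

The second factor cannot vanish on an interval. If it did, $\Phi_y(t,0)v$ would solve $\dot v=Av$ there with zero output, contrary to observability. So the first factor vanishes on a subinterval. There $q(t)=q\Phi_y(1,t)$ satisfies $\dot q=-qA$ and $qB=0$, and controllability gives $q=0$.

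The derivative is thus onto. Restrict $\eta$ to a suitable $n$-dimensional space and apply the inverse function theorem. Its conclusion is uniform for nearby $(y,v)$. Compactness of $K$ and of the unit sphere completes the proof. ∎

**Lemma A2.** *Let $p$ be a nondominated index and $\delta>0$. There are $x^*\in K$ and an integer $m$ with the following property. Let $y$ be sufficiently close on $[0,m+1]$ to the output from $x^*$. Then for any subspaces $E,F$ of dimensions $p$ and $n-p$, there is a $\delta$-admissible $\eta$, supported in $(0,m+1)$, with $\Phi_{y+\eta}(m+1,0)E\cap F\ne\{0\}$.*

*Proof.* Since $p$ is not dominated, there are $x^*\in K$ and $m\ge1$ such that the singular values of $Df^m(x^*)$ satisfy

$$s_p<\tfrac12\vartheta^2\left(1+\tfrac12\vartheta^2\right)^{m-1}s_{p+1}. \tag{9}$$

The same holds for $\Phi_y(m,0)$ when $y$ is close enough.

Write $v_k=\Phi_y(k,0)v$ and $w_k=\Phi_y(k,0)w$. By a dimension count, there are unit vectors $v\in E$ and $w\in\Phi_y(m+1,0)^{-1}F$ with $|v_m|\le s_p$ and $|w_m|\ge s_{p+1}$.

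Lemma A1 allows us, at each instant $k=0,\dots,m$, to change the current vector by at most $\vartheta$ times its length, up to a scalar factor. At $k=0$ replace $v$ by $v+\zeta w$ with $\zeta=\vartheta$. At $k=1,\dots,m-1$ multiply $\zeta$ by $1+\vartheta^2/2$. This step is allowed whenever $|v_k+\zeta w_k|\ge\frac12\vartheta\zeta|w_k|$.

If that inequality fails at some $k$, then $|v_k|\ge\frac12\zeta|w_k|$, and so $|v_k+\zeta w_k|\le\vartheta|v_k|$. In this case discard the earlier changes and replace $v_k$ by $-\zeta w_k$ at once.

Otherwise, at $k=m$, inequality (9) gives $|v_m|\le\frac12\vartheta\zeta|w_m|\le\vartheta|v_m+\zeta w_m|$. The last change removes $v_m$. In both cases the final vector is parallel to $w_{m+1}\in F$. ∎

*Proof of Lemma 4.* Fix $y$ and $\delta$. Call a vector $(g_0,\dots,g_n)$ *attainable* if, for every sequence of intervals as in the lemma, there are $\delta$-admissible functions $\eta$ supported in them with

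$$\ln\omega_i(\Phi_{y+\eta}(t,s))\le g_i(t-s)+o(t)\qquad\text{for all }i.$$

By Lemma 1, $(\sigma_i)$ is attainable. We claim that, for a nondominated $p$, attainability is preserved by the replacement

$$g_p\mapsto\tfrac14(g_{p-1}+2g_p+g_{p+1}). \tag{10}$$

Every neighborhood of $x^*$ has positive measure, so up to time $t$ a trajectory from $\mathcal B$ visits it with gaps $o(t)$. Hence Lemma A2 applies on a segment of length $m+1$ within $o(t)$ of the midpoint of $[s,t]$. Use attainability on the two remaining parts, and call the resulting matrices $\Psi_1$ and $\Psi_2$.

Let $E$ be spanned by the first $p$ left singular vectors of $\Psi_1$. Let $F$ be spanned by the last $n-p$ right singular vectors of $\Psi_2$. On the middle segment Lemma A2 gives a matrix $M$, of bounded norm, with $ME\cap F\ne\{0\}$. The three perturbations have disjoint supports, so their sum is admissible.

Write the $p$th exterior power as $\wedge^p\Psi_i=P_i+N_i$, where $P_i$ is the leading rank-one term of its singular value decomposition. Then

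$$\|N_i\|=\omega_{p-1}(\Psi_i)\,s_{p+1}(\Psi_i)\le\big(\omega_{p-1}(\Psi_i)\,\omega_{p+1}(\Psi_i)\big)^{1/2}.$$

The condition $ME\cap F\neq\{0\}$ means that $P_2(\wedge^pM)P_1=0$. Therefore

$$\wedge^p(\Psi_2M\Psi_1)=N_2(\wedge^pM)(\wedge^p\Psi_1)+P_2(\wedge^pM)N_1.$$

Both outer parts have length $(t-s)/2+o(t)$. So the logarithm of the norm of this matrix is at most $\frac14(g_{p-1}+2g_p+g_{p+1})(t-s)+o(t)$. For the other indices the old bounds follow from submultiplicativity. The claim is proved.

Apply (10) cyclically to all nondominated indices, starting from $g=\sigma$. The difference $d=g-\bar\sigma$ vanishes at the dominated indices and is transformed by the same linear rule. Each step strictly decreases $\sum_i(d_{i+1}-d_i)^2$, unless $d_p$ is already the mean of its neighbors.

If a full cycle leaves this sum unchanged, then $d$ is affine between dominated indices and hence zero. A full cycle is therefore a strict linear contraction of a finite-dimensional space, and $g\to\bar\sigma$. After finitely many steps $g_i<\bar\sigma_i+\varepsilon$ for all $i$, which gives (8). ∎
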